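# Tug-of-war learning on rough data and the critical Hölder exponent 1/3

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we determine how regular the data density must be for semi-supervised learning with the game-theoretic $p$-Laplacian to work on a random geometric graph. We treat the range of $p$ where the continuum problem is well-posed, which includes $3\le p<\infty$. We prove that the usual continuum limit holds for all positive $C^s$ densities if and only if $s>1/3$. In dimension $d\ge3$ we also find the sharp exponent for the number of labels: on a graph of bandwidth $\varepsilon$, the threshold for consistency is $\varepsilon^{-d(1-3s)_+}$. Below it, an entire class can be misclassified. The cause is a drift in the tug-of-war game that is cubic in the oscillation of the density.

## 1 Introduction

Semi-supervised learning aims to label a large data set from a few labeled examples. Graph-based methods join similar data points by edges and solve an elliptic equation on the graph, with the known labels as boundary values. The ordinary graph Laplacian degenerates when labels are scarce, and the $p$-Laplacian is a standard remedy. It has a variational version, which minimizes an energy, and a game-theoretic version, which gives the value of a tug-of-war game with noise. The two are usually regarded as discretizations of the same partial differential equation.

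Calder and Drenska [3] asked when the game-theoretic method is *consistent*, meaning that it predicts the correct labels. They proved consistency results for every continuous positive density, assuming that each vertex has a labeled neighbor. Relaxing this assumption is the first of their open problems. On a graph of bandwidth $\varepsilon$ in dimension $d$, it requires at least $c\varepsilon^{-d}$ labels. The continuum limit suggests that any growing number of labels should suffice when $p$ is large, since the limiting problem is well-posed for every such density.

In this paper we show that the answer depends on the Hölder exponent $s$ of the density. Our main results, under the assumptions of Section 2.3, are as follows.

- For $s>1/3$, the solutions with finitely many labels converge to the minimizer of the weighted Dirichlet energy (Theorem 4.4). For $s=1/3$ this is false (Theorem 5.5).
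- For $s>1/3$, any growing number of random labels gives consistency. For $s\le1/3$, it suffices to have $\varepsilon^{-\kappa}$ labels with $\kappa>d(1-3s)$ (Theorem 4.2).
- For $d\ge3$ and $\kappa<d(1-3s)$, there is a nearly uniform $C^s$ density for which $\varepsilon^{-\kappa}$ labels do not suffice. Along a subsequence, the method erases a class that may hold 99% of the data (Theorem 5.6).

Letting $s\to0$ shows that, for merely continuous densities and $d\ge3$, the exponent $d$ implicit in [3] cannot be lowered.

### 1.1 Outline

Section 2 describes the setting and earlier work. In Section 3 we prove that the game has divergence form up to a cubic error. Section 4 uses this to obtain the positive results. In Section 5 we show that the cubic error is really present, and we construct the counterexamples. Section 6 lists some open problems.

## 2 Tug-of-war games and semi-supervised learning

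### 2.1 The game-theoretic $p$-Laplacian

Let $\mathcal X_n=\{x_1,\dots,x_n\}$ be points on the torus $\mathbb T^d$, $d\ge2$, with weights $w_{xy}=\eta((x-y)/\varepsilon)$. Write $d_x=\sum_yw_{xy}$, $N_x=\{y:w_{xy}>0\}$ and $\alpha=1/(p-1)$. The game-theoretic $p$-Laplacian is $I-T_n$, where
$$T_nu(x)=\frac{\alpha}{d_x}\sum_{y}w_{xy}u(y)+\frac{1-\alpha}{2}\Big(\max_{N_x}u+\min_{N_x}u\Big).$$
In the game, a token takes a random walk step with probability $\alpha$, and is otherwise moved by one of two opposing players, chosen by a fair coin [18, 19]. Given labels $g$ on $\Gamma\subset\mathcal X_n$, the learning problem is
$$u_n=T_nu_n\ \text{ in }\mathcal X_n\setminus\Gamma,\qquad u_n=g\ \text{ on }\Gamma.$$
On a connected graph it has a unique solution, which lies between $\min g$ and $\max g$ [2, 3].

When the data have density $\rho$, the nonlocal counterpart of $T_n$ is $T=T^\rho_\varepsilon=\alpha P+(1-\alpha)M$, where $\eta_\varepsilon=\varepsilon^{-d}\eta(\cdot/\varepsilon)$ and
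$$P\varphi=\frac{\eta_\varepsilon*(\rho\varphi)}{\eta_\varepsilon*\rho},\qquad M\varphi(x)=\frac12\Big(\sup_{B(x,\varepsilon)}\varphi+\inf_{B(x,\varepsilon)}\varphi\Big).$$
Set $\sigma=\int\eta(z)z_1^2\,dz$, $q=2+(p-2)/\sigma$, and
$$\mathcal D_\rho\varphi=\operatorname{div}\big(\rho^2|\nabla\varphi|^{q-2}\nabla\varphi\big),\qquad \mathcal A_\rho\varphi=\frac{\alpha\sigma}{2}\,\frac{\mathcal D_\rho\varphi}{\rho^2|\nabla\varphi|^{q-2}}.$$
If $\rho$ and $\varphi$ are smooth and $\nabla\varphi\ne0$, Taylor expansion gives
$$T\varphi-\varphi=\varepsilon^2\big(\mathcal A_\rho\varphi+o(1)\big).\tag{2.1}$$

### 2.2 Continuum limits and consistency

Slepčev and Thorpe [21] proved the continuum limit of the variational model for every continuous positive density. Results for the game rest on (2.1), which involves $\nabla\rho$. Calder [2] proved a continuum limit with finitely many labels for $\rho\in C^2$, using a weighted version of the tug-of-war term. Han and Liu [12] study tug-of-war operators on data clouds whose density is at least Lipschitz, and Shi [20] treats a hypergraph version for $\rho\in C^2$. Label rates for $p=2$ were studied in [4]. We know of no earlier continuum limit for the game below Lipschitz regularity, and of no earlier example where roughness of the density destroys it.

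Several ideas below come from other areas. The exponent $1/3$ arises from a cubic error, as it does in Onsager's conjecture for the Euler equations [5], and our lacunary densities follow the pattern of Eyink's example [9]. The creation of a drift by mixing two driftless games is Parrondo's paradox [13]. We use perturbed test functions in the sense of Evans [8], and our polyhedral barriers are inspired by Toom's eroders [22]. For constant $\rho$, it is known that test functions with vanishing gradient can be ignored [14]. Our version for Hölder weights, Lemma 4.3, uses a translation argument of the kind in [6] and Caffarelli's approximation method [1].

### 2.3 Main assumptions

- **(A1)** The points $x_1,x_2,\dots$ are i.i.d. on $\mathbb T^d$ with a continuous positive density $\rho$.
- **(A2)** The kernel $\eta\in C^\infty(\mathbb R^d)$ is radial, positive in the open unit ball, zero outside it, and has integral one.
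- **(A3)** The bandwidth $\varepsilon=\varepsilon_n$ tends to zero, and $\ell_n:=n^{-1/d}\log n=o(\varepsilon_n^2)$.
- **(A4)** We have $2<p<\infty$ and $q>d$.

Since $\sigma<1/d$, (A4) holds for all $3\le p<\infty$. Up to logarithms, (A3) is the bandwidth condition of [20]. We consider two models for the labels.

- **Fixed labels.** Distinct points $z_1,\dots,z_l$ and values $g_1,\dots,g_l$ are given, and the vertex nearest to $z_i$ has label $g_i$. We let $U_\rho$ be the minimizer of $\int\rho^2|\nabla u|^q$ subject to $u(z_i)=g_i$.
- **Random labels.** A function $g$ on $\mathbb T^d$ is given, and $\Gamma=\{x_1,\dots,x_m\}$ with $m=m_n\le n$.

### 2.4 Preliminary results

Let $E_n$ be the event that some map transports $\rho\,dx$ to the empirical measure of $\mathcal X_n$ while moving points by at most $\ell_n$. By [10, Theorem 1.1], almost surely $E_n$ holds for all large $n$.

**Lemma 2.1.** *On $E_n$, for large $n$, every vertex $x$ and every function $\varphi$ satisfy*
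$$|T_n\varphi(x)-T\varphi(x)|\le C\ell_n\operatorname{Lip}(\varphi;B(x,2\varepsilon)),$$
*where $C$ depends only on $\eta$ and $\max\rho/\min\rho$.*

*Proof.* Use the transport map to write the sums as integrals against $\rho$. Moving $y$ by $\ell_n$ changes $w_{xy}$ by at most $C\ell_n/\varepsilon$. It changes $\varphi(y)-\varphi(x)$, which is $O(\varepsilon\operatorname{Lip}\varphi)$, by at most $\ell_n\operatorname{Lip}\varphi$. Finally, every point of $B(x,\varepsilon)$ is within $3\ell_n$ of $N_x$. ∎

The operator $T_n$ is monotone and commutes with affine maps of the values. Hence, if $w\le T_nw$ and $T_n\psi<\psi$ on a set $S$ of vertices, the maximum of $w-\psi$ over $S$ and its neighbors is not attained in $S$. We refer to this as *comparison*.

**Lemma 2.2.** *Let $D$ be a smooth bounded domain, $x_0\in D$, $0<\gamma<1$, and let $\rho\in C^\gamma(\bar D)$ be positive. Suppose $\varphi\in C^{1,\gamma}(\bar D)$ has no critical points and $\mathcal D_\rho\varphi=-f\in L^\infty$. For $(\rho',\varphi',f')$ near $(\rho,\varphi,f)$ in $C^\gamma\times C^{1,\gamma}\times L^\infty$, the solution of*
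$$\mathcal D_{\rho'}\psi=-f'\ \text{ in }D,\qquad\psi=\varphi'\ \text{ on }\partial D$$
*has no critical points and is a $C^1$ function of the data with values in $C^{1,\gamma}(\bar D)$. Within this neighborhood, adding a constant $t>0$ to $f'$ raises $\psi(x_0)$ by at least $ct$.*

*Proof.* The linearization is uniformly elliptic and in divergence form, with $C^\gamma$ coefficients. The implicit function theorem therefore applies, by [11, Theorem 8.34]. The derivative of $\psi(x_0)$ in $t$ is continuous in the data, and is positive by the strong maximum principle. ∎

We also use two standard regularity results. First, bounded weak solutions of $\mathcal D_\rho v=f$ satisfy interior $C^{1,\gamma_1}$ estimates for some $\gamma_1>0$, uniformly when $v,f$ are bounded in $L^\infty$ and $\log\rho$ is bounded in a Hölder space [15, 17]. Second, if $\mathcal D_1v=0$ in $B_{4r}$, then $V=|\nabla v|^{(q-2)/2}\nabla v$ satisfies
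$$\big(\operatorname{osc}_{B_r}V\big)^2\le Cr^{2-d}\int_{B_{2r}}|\nabla V|^2\le C'\sup_{B_{4r}}|V|^2.\tag{2.2}$$
The first inequality follows from the excess decay in [7, Theorem 6.4] and Poincaré's inequality. For the second, see [16, Chapter 4].

## 3 An approximate conservation law

For a $C^s$ density, the left side of (2.1) can be of order $\varepsilon^{1+s}$. In this section we correct the test function so that the error becomes nearly $\varepsilon^{1+3s}$.

Fix a bounded open set $D\subset\mathbb R^d$, a smooth positive function $f$ on $\bar D$, and constants $\gamma\in(0,1)$, $\theta\in(\frac13,\frac12]$ and $C_0$. For a small step size $h$, let $\rho$ on $\mathbb R^d$ and $\varphi$ on $D$ satisfy
$$\begin{gathered}\|\rho\|_{C^\gamma}+\|\varphi\|_{C^{1,\gamma}}\le C_0,\qquad\rho,\ |\nabla\varphi|\ge1/C_0,\\ \operatorname{osc}_{B(x,h)}\rho\le C_0h^\theta\ \text{ for all }x,\qquad\mathcal D_{\eta_h*\rho}\,\varphi=-f.\end{gathered}\tag{3.1}$$

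### 3.1 Operators with frozen coefficients

We dilate by $1/h$, so that the step size is $1$. We keep the names $\rho$ and $f$, and set $\bar\rho=\eta*\rho$ and $u_0(x)=\varphi(hx)/h$. Thus $\mathcal D_{\bar\rho}u_0=-hf$. Put $\delta=h^\theta$, and note that $h\le\delta^2$.

All estimates are asserted on $h^{-1}K$ for compact $K\subset D$, and we shrink $D$ finitely many times without comment. For $\mu$ a power of $h$, we use the following notation in this section only.

- $F=O(\mu)$ means that $|F|\le C_\nu\mu h^{-\nu}$ for every $\nu>0$.
- $F=\mathcal O(\mu)$ means that $F$ and each of its derivatives are $O(\mu)$.
- $F=\mathcal O'(\mu)$ means that $F$ is a finite sum of distributional derivatives, of bounded order $\ge0$, of functions that are $O(\mu)$.

By interpolation, $F=O(\mu)$ and $F=\mathcal O(1)$ imply $F=\mathcal O(\mu)$. We also have $\mathcal O(\mu)\,\mathcal O'(\mu')=\mathcal O'(\mu\mu')$, $\nabla\bar\rho=\mathcal O(\delta)$ and $\nabla\rho=\mathcal O'(\delta)$. We write $F\simeq G$ if $F-G$ is a finite sum of terms of the forms
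$$\partial_i\partial_j\,\mathcal O'(\delta),\qquad\partial_i\,\mathcal O'(\delta^2),\qquad\mathcal O'(\delta^3).$$

Call $u$ *admissible* if $u=O(1/h)$, $1/C\le|\nabla u|\le C$ and $\nabla^2u=\mathcal O(\delta)$. The function $u_0$ is admissible. Indeed, in the original variables $\|\nabla(\eta_h*\rho)\|_{C^\nu}\le C\delta h^{-1-\nu}$. Differentiating the equation and applying the Schauder estimate [11, Theorem 8.32] gives $|\nabla^2\varphi|\le C\delta h^{-1-\nu}$. Higher derivatives of $u_0$ are bounded, by interior estimates on unit balls.

For admissible $u$, let $Z(x)=(\nabla u(x),\bar\rho(x))$, so that $\nabla Z=\mathcal O(\delta)$. We write $Z=(\xi,r)$ and $e=\xi/|\xi|$. A *symbol* is a function $A(Z,k)=A_0(Z)+A_1(Z,k)$, smooth for $k\ne0$, such that locally uniformly in $Z$
$$|\nabla_Z^i\nabla_k^jA_1|\le C_{ij}|k|^{1-j}(1+|k|)^{C_{ij}}.$$
It is *smoothing* if it decays rapidly as $|k|\to\infty$, with all its derivatives. Let $A_Z$ be the Fourier multiplier $A(Z,\cdot)$, let $A^*(Z,k)=A(Z,-k)$, and define
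$$[AF](x)=\big(A_{Z(x)}(\chi F)\big)(x).$$
Here $\chi$ is the dilation by $1/h$ of a fixed cutoff, equal to one near the shrunken domain.

For $N$ large, a dyadic decomposition in $k$ shows that the kernel of $(1+|k|^2)^{-N}A$ satisfies
$$|K(Z,z)|\le C(1+|z|)^{-d-1},\tag{3.2}$$
as does any prescribed number of its derivatives. If $A$ is smoothing, we can take $N=0$. Consequently, if $F=\mathcal O(\mu)$, or if $F=\mathcal O'(\mu)$ and $A$ is smoothing, then
$$[AF]=\mathcal O(\mu),\qquad\partial_j[AF]=[A\partial_jF]+\partial_jZ\cdot[(\nabla_ZA)F]+\mathcal O(h\mu).\tag{3.3}$$
Commutators with $\chi$ are supported at distance at least $c/h$, where $K$ has mass $O(h)$. They contribute $\mathcal O(h^2)$ when applied to $u$ or $\rho$, and $\mathcal O(h\mu)$ when applied to a function of size $O(\mu/h)$ with gradient $\mathcal O(\mu)$. These terms are always covered by the errors below, and we do not display them.

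**Lemma 3.1.** *Suppose that $F,G=\mathcal O(\delta)$, or that $F,G=\mathcal O'(\delta)$ and $A$ is smoothing. Then $G[AF]\simeq F[A^*G]$.*

*Proof.* By Leibniz's rule and (3.3), derivatives can be moved between the two factors modulo $\simeq$. We may therefore assume that $F,G=O(\delta)$ are functions supported in a ball of radius $C/h$, and that $A$ itself has a kernel satisfying (3.2). Let $\Phi(x,z)=K(Z(x),z)F(x+z)G(x)$. Then
$$\int\big(\Phi(x,z)-\Phi(x-z,z)\big)\,dz=\operatorname{div}\int\!\!\int_0^1z\,\Phi(x-tz,z)\,dt\,dz.$$
The vector field on the right is $O(\delta^2)$, because $\int_{|z|\le C/h}(1+|z|)^{-d}dz\le C\log(1/h)$. Since $|Z(x-z)-Z(x)|\le|z|\,O(\delta)$, the same bound gives $\int\Phi(x-z,z)\,dz=F[A^*G]+O(\delta^3)$. ∎

### 3.2 Cancellation of the quadratic terms

Let $\Theta$ be the radial, compactly supported function with $\nabla\Theta=-z\eta$. Then $\int\Theta=\sigma$. Define
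$$\begin{aligned}a&=\alpha(1-\hat\eta(k))+(1-\alpha)(1-\cos(k\cdot e)),&\mathbf b&=\alpha r^{-1}\hat\Theta(k)\,\xi,\\ a_0&=\tfrac{\alpha\sigma}{2}\big(|k|^2+(q-2)(k\cdot e)^2\big),&\mathbf b_0&=\alpha\sigma r^{-1}\hat\eta(k)\,\xi,\end{aligned}$$
and $W=\frac{2}{\alpha\sigma}r^2|\xi|^{q-2}$. All of these are even in $k$, and $a\ge c\min(|k|^2,1)$. At $k=0$, the difference $a-a_0$ vanishes to fourth order and $\mathbf b-\mathbf b_0$ vanishes to second order. Expanding the divergence gives
$$\mathcal D_{\bar\rho}u=W\big(-[a_0u]+[\mathbf b_0\cdot\nabla\rho]\big).\tag{3.4}$$

**Lemma 3.2.** *If $u$ is admissible and $Tu-u=\mathcal O(\mu)$ with $\mu\ge\delta^2$, then*
$$W(Tu-u)\simeq\mathcal D_{\bar\rho}u+\mathcal O'(\delta\mu).$$

*Proof.* **Step 1: Expansion.** Let $\xi_\pm=\nabla u(x\pm e)$, and let $\Pi$ be the projection onto $e^\perp$. The maximum of $u$ over $\bar B(x,1)$ is attained at $x+y$ with $|y|=1$ and $y=e+O(\delta)$. For all such $y$ we have $u(x+y)=u(x+e)+\xi_+\cdot(y-e)+O(\delta^3)$. Hence the maximum equals
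$$u(x+e)+|\xi_+|-\xi_+\cdot e+O(\delta^3)=u(x+e)+\frac{|\Pi(\xi_+-\xi)|^2}{2|\xi|}+O(\delta^3).$$
The minimum is similar. By the implicit function theorem, $Tu-u=\mathcal O(1)$ for every admissible $u$. We obtain
$$Tu-u=-[au]+[\mathbf b\cdot\nabla\rho]+Q_1+Q_2+\mathcal O(\delta^3),\tag{3.5}$$
where $Q_1,Q_2=\mathcal O(\delta^2)$ are given by
$$Q_1=\frac{1-\alpha}{4|\xi|}\Big(|\Pi(\xi_+-\xi)|^2-|\Pi(\xi-\xi_-)|^2\Big),$$
$$Q_2=\frac{\alpha}{\bar\rho}\int\eta(z)\big(\rho(x+z)-\bar\rho(x)\big)\big(u(x+z)-u(x)-\xi\cdot z\big)\,dz.$$

**Step 2: Reduction to odd symbols.** We multiply (3.5) by $W$ and subtract (3.4). Subscripts on $u$ and $\rho$ now denote derivatives.

With $Z$ frozen, $WQ_1$ is the difference of two translates of an $\mathcal O(\delta^2)$ function, and so it is the divergence of an $\mathcal O(\delta^2)$ field. Unfreezing $Z$ costs $\mathcal O(\delta^3)$. Thus $WQ_1\simeq0$.

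By Taylor's formula, the integral in $Q_2$ is a sum of integrals of $u_{ij}(x+y)\rho_l(x+y')$ against compactly supported measures that are odd under $(y,y')\mapsto(-y,-y')$. Translating by $-y'$ shows that $WQ_2$ is equivalent to a sum of terms $\rho_l[Bu_{ij}]$, with $B$ odd and smooth in $k$.

The linear terms form a sum of expressions $[A\partial_i\partial_jF]$, with $A$ even and smooth in $k$. Here either $F$ is a second derivative of $u$, or $F$ is a first derivative of $\rho$ and $A$ is smoothing. Applying (3.3) twice gives
$$[A\partial_i\partial_jF]\simeq-\partial_jZ\cdot[(\nabla_ZA)\partial_iF].$$
The components of $\partial_jZ$ are $u_{jl}$ and $\eta*\rho_j$, and Lemma 3.1 moves the convolution with $\eta$ to the other factor.

A smooth odd symbol can be written as $\sum_lk_lA_l$ with $A_l$ smooth and even, and this preserves the smoothing property. Using Lemma 3.1 once more, we are left with terms of three types, each with $A$ even:
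$$\text{(i) }\ u_{i_1i_2}[Au_{i_3i_4i_5}],\qquad\text{(ii) }\ \rho_{i_1}[A\rho_{i_2i_3}],\qquad\text{(iii) }\ \rho_{i_1}[Au_{i_2i_3i_4}].$$
In type (ii) we will use only that $k_lA$ is a smoothing symbol for every $l$.

**Step 3: Cancellation.** For type (i), and a pair $S\subset\{1,\dots,5\}$, let $X_S$ be the term whose first factor carries the indices in positions $S$. If $S$ and $S'$ are disjoint, Lemma 3.1 applied to $A$ times the remaining derivative gives $X_S\simeq-X_{S'}$. The cycle of pairs $12,34,51,23,45,12$ has odd length, so $X_{12}\simeq0$.

For type (ii), the same argument gives $X_1\simeq-X_2\simeq X_3\simeq-X_1$. Hence $X_1\simeq0$.

For type (iii) we use the equation. Fix $x$. By (3.5), and with the same bounds for all derivatives in $y$,
$$a_{Z(x)}u(y)=\mathbf b_{Z(x)}\cdot\nabla\rho(y)+O\big(\mu+\delta^2|y-x|\big).$$
The function $B=A\,(\mathrm ik_{i_2})(\mathrm ik_{i_3})(\mathrm ik_{i_4})/a$ is a symbol. Apply $B_{Z(x)}$ and evaluate at $y=x$. By (3.2), the factor $|y-x|$ costs only a logarithm, so
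$$[Au_{i_2i_3i_4}]=[B\mathbf b\cdot\nabla\rho]+\mathcal O(\mu).$$
Thus a term of type (iii) is a sum of terms of type (ii), plus $\mathcal O'(\delta\mu)$. ∎

### 3.3 Corrected test functions

**Proposition 3.3.** *Assume (3.1), and let $D'\Subset D$. For $h\le h_0$ there is a smooth function $\tilde\varphi$, defined on a fixed neighborhood of $\bar D'$, such that in the original variables*
$$\|\tilde\varphi-\varphi\|_{C^1}\le h^{1/3},\qquad T^\rho_h\tilde\varphi-\tilde\varphi\le-ch^2\ \text{ in }D'.$$
*The constants $h_0,c>0$ are uniform over all $\rho,\varphi$ satisfying (3.1).*

*Proof.* We work in the dilated variables. Let $R(u)=W(Tu-u)+hf$. For $1\le t<3$, say that an admissible $u$ has *order* $t$ if
$$\nabla(u-u_0)=\mathcal O(\delta),\qquad\mathcal D_{\bar\rho}u+hf\simeq0,\qquad R(u)=\mathcal O(\delta^t).$$
By (3.5), $u_0$ has order $1$. We show how to pass from order $t$ to order $(3+t)/2$. Set $\mu=\delta^{(1+t)/2}$ and $\Lambda=\delta^{(1-t)/2}$.

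Since $Tu-u=\mathcal O(\delta^t+\delta^2)$, Lemma 3.2 gives, with indices suppressed,
$$R=\partial^2F_1+\partial F_2+F_3,\qquad F_1=\mathcal O'(\delta),\quad F_2=\mathcal O'(\delta^2),\quad F_3=\mathcal O'(\delta^{1+t}+\delta^3).$$
Therefore
$$R-\eta_\Lambda*F_3=(R-\eta_\Lambda*R)+\partial\big(\partial\eta_\Lambda*F_1+\eta_\Lambda*F_2\big)=\operatorname{div}J,$$
where $J=\mathcal O(\Lambda\delta^t+\delta/\Lambda+\delta^2)=\mathcal O(\mu)$. Since $\eta$ is even, $F_3-\eta_\Lambda*F_3=\partial^2\mathcal O'(\Lambda^2(\delta^{1+t}+\delta^3))=\partial^2\mathcal O'(\delta)$. We conclude that
$$R=\operatorname{div}J+\mathcal O(\delta\mu),\qquad\operatorname{div}J\simeq0.\tag{3.6}$$

Let $\mathbb A$ be the derivative of $\xi\mapsto\bar\rho^2|\xi|^{q-2}\xi$ at $\nabla u_0$. In the original variables, it is uniformly elliptic and bounded in $C^\gamma$. Solve
$$\operatorname{div}(\mathbb A\nabla\psi_0)=-\operatorname{div}J$$
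with zero boundary values on the dilation of a fixed smooth subdomain of $D$. The $C^{1,\nu}$ Schauder estimate in the original variables, with $\nu$ arbitrarily small, gives $\nabla\psi_0=O(\mu)$. Interior estimates on unit balls improve this to $\mathcal O(\mu)$. Now set
$$\psi=\psi_0+[B\cdot\nabla\psi_0],\qquad B=-\mathrm ik|k|^{-2}(a_0/a-1).$$
The components of $B$ are symbols. Hence $\psi-\psi_0=\mathcal O(\mu)$ and $[a\psi]=[a_0\psi_0]+\mathcal O(\delta\mu)$.

The extremal points of both $u$ and $u+\psi$ on $\bar B(x,1)$ are $x\pm e+O(\delta)$. Also $P\psi=\eta*\psi+O(\delta\mu)$, and $W$ changes by $O(\mu)$ when $u$ is replaced by $u+\psi$. It follows from (3.6) that
$$R(u+\psi)=R(u)-W[a\psi]+\mathcal O(\delta\mu)=R(u)+\operatorname{div}(\mathbb A\nabla\psi_0)+\mathcal O(\delta\mu)=\mathcal O(\delta\mu).$$
Moreover,
$$\mathcal D_{\bar\rho}(u+\psi)-\mathcal D_{\bar\rho}u=-\operatorname{div}J+\partial^2\mathcal O(\mu)+\partial\,\mathcal O(\delta\mu)\simeq0.$$
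Thus $u+\psi$ has order $(3+t)/2$.

The orders increase to $3$. Since $\theta>1/3$, we reach $t\theta>1$ after finitely many steps. Then $R(u)=o(h)$, so $Tu-u\le-ch$. We take $\tilde\varphi(x)=hu(x/h)$, which differs from $\varphi$ by $O(\delta)$ in $C^1$. ∎

## 4 Consistency results

From now on $O(\cdot)$ has its usual meaning. In this section $\rho\in C^s$ with $0<s\le1$.

### 4.1 Consistency with few labels

We first show how far the influence of one label extends. The radial barrier is the one used in [2], corrected by Proposition 3.3.

**Lemma 4.1.** *Let $0\le b<1$ and $b>1-3s$. There are $\gamma,r_0,C>0$ such that the following holds on $E_n$ for large $n$. Let $z$ be a vertex and $R\le r_0\varepsilon^b$. Suppose that $w\ge0$, that $w(z)=0$, and that $w\le T_nw$ at the vertices of $B(z,R)$. Then*
$$w(x)\le C\Big(\frac{|x-z|+\varepsilon}{R}\Big)^\gamma\max_{\bar B(z,R)}w\qquad\text{for all vertices }x\in B(z,R).$$

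*Proof.* Let $S(r)=\max_{\bar B(z,r)}w$, and let $K$ be a large integer. We may assume $R\ge2K\varepsilon$. For $K\varepsilon\le r\le R/2$, rescale $B(z,r)$ to the unit ball and normalize $\rho(z)=1$. The step size becomes $h=\varepsilon/r\in[\varepsilon^{1-b},1/K]$. On balls of radius $h$, the density oscillates by at most $C\varepsilon^s\le Ch^{s/(1-b)}$, and $s/(1-b)>1/3$.

For $\gamma_0=\frac{q-d}{2(q-1)}$ we have $\mathcal D_1|x|^{\gamma_0}<0$ on the annulus $\frac14\le|x|\le4$. If $r_0$ is small and $K$ is large, Lemma 2.2 and Proposition 3.3 give a function $\tilde\varphi$ on $\frac13\le|x|\le3$, as close to $|x|^{\gamma_0}$ in $C^1$ as we wish, with $T\tilde\varphi-\tilde\varphi\le-c\varepsilon^2/r^2$. By Lemma 2.1 and (A3), $T_n\tilde\varphi<\tilde\varphi$.

Comparing $w$ with an increasing affine function of $\tilde\varphi$ on $r/2<|x-z|<2r-\varepsilon$ gives
$$S(r)-S(r/2)\le\vartheta\,\big(S(2r)-S(r/2)\big),$$
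where $\vartheta$ is close to $1/(1+2^{\gamma_0})$, so that $\vartheta<1/2$. Define $\gamma>0$ by $2^{-\gamma}=\vartheta/(1-\vartheta)$. Then $S(r)-S(r/2)\le2^{-\gamma}(S(2r)-S(r))$, and by iteration
$$S(2r)-S(r)\le C(r/R)^\gamma S(R).\tag{4.1}$$

Each vertex of $\bar B(z,K\varepsilon)$ is joined to $z$ by at most $3K$ edges within $B(z,(K+1)\varepsilon)$. Along each such edge $xy$, the inequality $w\le T_nw$ gives
$$S(2K\varepsilon)-w(x)\ge\tfrac{1-\alpha}{2}\big(S(2K\varepsilon)-w(y)\big).$$
Hence $S(2K\varepsilon)\le C\big(S(2K\varepsilon)-S(K\varepsilon)\big)$. Summing (4.1) over dyadic radii completes the proof. ∎

**Theorem 4.2.** *Assume (A1)–(A4) and $\rho\in C^s$. Consider random labels, with $g$ bounded, Borel and continuous almost everywhere. Suppose that either*

1. *$s>1/3$ and $m_n\to\infty$, or*
2. *$s\le1/3$ and $m_n\ge\varepsilon_n^{-\kappa}$ for some $\kappa>d(1-3s)$.*

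*Then $\frac1n\sum_{x\in\mathcal X_n}|u_n(x)-g(x)|\to0$ in probability.*

*Proof.* Take $b=0$ in the first case, and $1-3s<b<\min(1,\kappa/d)$ in the second. We can choose $R=R_n\to0$ with $R\le r_0\varepsilon^b$ and $\varepsilon+m^{-1/d}=o(R)$. We may assume $m<n$. The labeled vertex $z$ nearest to $x_n$ satisfies $|x_n-z|/R\to0$ in probability.

The functions $(u_n-\sup_{B(z,R)}g)_+$ and $(\inf_{B(z,R)}g-u_n)_+$ vanish at all labeled vertices of $B(z,R)$. They therefore satisfy $w\le T_nw$ throughout this ball. Lemma 4.1 gives
$$|u_n(x_n)-g(x_n)|\le\operatorname{osc}_{B(x_n,2R)}g+o(1)\to0$$
in probability. The unlabeled vertices are exchangeable and $u_n$ is bounded, so the result follows. ∎

### 4.2 The continuum limit

Proposition 3.3 applies only to test functions without critical points. The next lemma shows that these are enough to identify the limit.

**Lemma 4.3.** *Let $u$ be continuous on an open set $\Omega$, and assume the following.*

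*(a) If $x\in B(y,R)\Subset\Omega$ and $R\le r_0$, then $|u(x)-u(y)|\le C(|x-y|/R)^\gamma\operatorname{osc}_{B(y,R)}u$.*

*(b) Let $B\Subset\Omega$ be a ball, and let $\varphi$ have a Hölder continuous, nonvanishing gradient on $\bar B$. If $\mathcal D_\rho\varphi$ is a negative constant, then $u-\varphi$ and $-u-\varphi$ attain their maxima over $\bar B$ on $\partial B$.*

*Then $u\in C^1(\Omega)$ and $\mathcal D_\rho u=0$ weakly in $\Omega$.*

*Proof.* **Step 1: Approximation.** We may assume $\gamma<(q-d)/(q-1)$. Rescale a small ball $B(x_0,2r)\Subset\Omega$ to $B_2$, and normalize so that $\operatorname{osc}_{B_2}u=1$ and $\|\rho-1\|_{C^s}\le Cr^s$. For $0\le\tau\le1$, let $v_\tau$ solve $\mathcal D_1v_\tau=-\tau$ in $B_1$, with $v_\tau=u$ on $\partial B_1$. We claim that for some $c_1>0$
$$|u-v_0|\le Cr^{c_1}\quad\text{in }B_1.\tag{4.2}$$
The barriers $u(y)\pm C|x-y|^\gamma$, for $y\in\partial B_1$, give $|v_\tau-u|\le C(1-|x|)^\gamma$. Testing the equations with $(v_\tau-v_0-t)_+$ for $t>0$, and using Morrey's inequality, gives $0\le v_\tau-v_0\le C\tau^{1/(q-1)}$.

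For small $\tau$ and $|z|\le\tau$, set
$$\Psi(z)=\max_{|x|\le1-2\tau}\big(u(x)-v_\tau(x+z)\big).$$
Suppose that $\Psi(0)>C_1\tau^\gamma$, with $C_1$ large. By the Hölder continuity of $u$, all maximizers, for all $z$, then lie in $B_{1-3\tau}$. If $x$ is a maximizer for $z=0$, comparison with the radial solution on $B(x,\tau)$ gives
$$\min_{\partial B(x,\tau)}v_\tau\le v_\tau(x)-c\tau^{(q+1)/(q-1)}\le v_\tau(x)-c\tau^3.$$
So the Lipschitz function $\Psi$ grows by at least $c\tau^3$ along a segment of length $\tau$. Differentiating along this segment, we find $z$ and a corresponding maximizer $x$ with $G:=|\nabla v_\tau(x+z)|\ge c\tau^2$.

We have $\|v_\tau-u(0)\|_{C^{1,\gamma_1}(B_{1-\tau})}\le C\tau^{-2}$. Hence, for a large fixed $N$, the function
$$\varphi_0(y)=\frac{v_\tau(x+z+\tau^Ny)-v_\tau(x+z)}{\tau^NG}$$
is close in $C^{1,\gamma_1}(\bar B_1)$ to a linear function of slope one. It solves $\mathcal D_1\varphi_0=-\tau'$, where $\tau^{N'}\le\tau'\le\tau$ for a fixed $N'$.

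Lemma 2.2 gives a function $\varphi$ with the same boundary values and no critical points, solving $\mathcal D_\rho\varphi=-\tau'/2$ for the rescaled density. It satisfies $\varphi(0)\le\varphi_0(0)-c\tau'+Cr^s$. Choose $\tau=r^{s/(N'+1)}$, so that $\varphi(0)<\varphi_0(0)$ for small $r$. After the same rescaling of $u$ about $x$, the function $u-\varphi_0$ is maximal at $0$. This contradicts (b). Hence $\Psi(0)\le C_1\tau^\gamma$. The same argument applies to $-u$, and (4.2) follows.

**Step 2: Differentiability.** Keep the normalization, and apply (4.2) in smaller balls about $x\in B_1$. For $\lambda\le1/2$ and small $t$,
$$\operatorname{osc}_{B(x,\lambda t)}u\le C(\lambda+t^{c_1})\operatorname{osc}_{B(x,2t)}u.$$
By iteration, $\operatorname{osc}_{B(x,t)}u\le C_\nu t^{1-\nu}$ for every $\nu>0$. Using (4.2) again, $u$ is within $C(\lambda^{1+\gamma_1}+t^{c_1})t^{1-\nu}$ of an affine function on $B(x,\lambda t)$. With $\lambda=t^{c_1/2}$ and $\nu$ small, this is at most $C(\lambda t)^{1+\gamma_2}$ for some $\gamma_2>0$. Campanato's criterion bounds $\nabla u$ in $C^{\gamma_2}(B_1)$, uniformly in $r$. Interpolating with (4.2) gives
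$$\|\nabla u-\nabla v_0\|_{L^\infty(B_{1/2})}\to0\quad\text{uniformly as }r\to0.\tag{4.3}$$

**Step 3: Noncritical points.** Consider a small ball about a point where $\nabla u\ne0$. After rescaling, Lemma 2.2 gives solutions of $\mathcal D_\rho\varphi_t=-t$, for small $|t|$, with boundary values $u$ and no critical points. By (b), $\varphi_{-t}\le u\le\varphi_t$ for $t>0$. Letting $t\to0$ shows that $\mathcal D_\rho u=0$ in $\{\nabla u\ne0\}$.

**Step 4: Critical points.** For a closed cube $Q$ of side $r_Q$, let $Q^*$ be the concentric ball of radius $100d\,r_Q$, and put
$$\Sigma(Q)=r_Q^{d-1}\sup_{Q^*}|\nabla u|^{q-1}.$$
Call a cube *critical* if it contains a critical point of $u$. Divide $Q$ into congruent subcubes $Q'$ of side $\lambda r_Q$. We claim that, for a fixed small $\lambda$ and all sufficiently small $Q$ with $Q^*\Subset\Omega$,
$$\sum_{Q'\text{ critical}}\Sigma(Q')\le\tfrac12\Sigma(Q).\tag{4.4}$$

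Normalize so that $r_Q=\Sigma(Q)=1$. By (4.3), there is a solution of $\mathcal D_1v=0$ with $|\nabla u-\nabla v|=o(1)$ on $\frac14Q^*$, where $o(1)$ refers to the original side length. Let $V$ be as in (2.2), and let $o_{Q'}$ be its oscillation on $(Q')^*$. The doubled balls have bounded overlap, so (2.2) gives $\sum_{Q'}\lambda^d(o_{Q'}/\lambda)^2\le C$.

Put $\beta=2-2/q\in(1,2)$. If $Q'$ is critical, then $\sup_{(Q')^*}|\nabla u|^{q-1}\le o_{Q'}^\beta+o(1)$. By Jensen's inequality, the left side of (4.4) is at most $C\lambda^{\beta-1}+o(1)$. This proves the claim.

Now let $\zeta\in C_c^\infty(\Omega)$. Cover its support by small cubes and subdivide $j$ times. By (4.4), the critical cubes of generation $j$ satisfy $\sum\Sigma(Q)\le C2^{-j}$. For each of them take a cutoff $\chi_Q\ge0$ that equals one near $Q$, is supported in $Q^*$, and has $|\nabla\chi_Q|\le C/r_Q$. Let $\chi_j=\min(1,\sum\chi_Q)$. By Step 3,
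$$\Big|\int\rho^2|\nabla u|^{q-2}\nabla u\cdot\nabla\zeta\Big|=\Big|\int\rho^2|\nabla u|^{q-2}\nabla u\cdot\nabla(\chi_j\zeta)\Big|\le C2^{-j}.$$
Letting $j\to\infty$ completes the proof. ∎

**Theorem 4.4.** *Assume (A1)–(A4), with $\rho\in C^s$ for some $s>1/3$. For fixed labels, $\max_{\mathcal X_n}|u_n-U_\rho|\to0$ almost surely.*

*Proof.* Assume that $E_n$ holds for all large $n$. Apply Lemma 4.1 with $b=0$ to $(\pm(u_n-u_n(z)))_+$, in balls about $z$ that contain no labeled vertex except possibly $z$. This shows that the $u_n$ are asymptotically equicontinuous. Every subsequence therefore has a further subsequence converging uniformly to a continuous $u$. The limit satisfies $u(z_i)=g_i$, and it satisfies (a) in $\Omega=\mathbb T^d\setminus\{z_1,\dots,z_l\}$.

Let $\varphi$ be as in (b). By Lemma 2.2, for small $\gamma$ it is the $C^{1,\gamma}$ limit of solutions of the same problem with density $\eta_\varepsilon*\rho$. Proposition 3.3, with $h=\varepsilon$ and $\theta=\min(s,\frac12)$, and Lemma 2.1 give functions $\tilde\varphi_n\to\varphi$ with $T_n\tilde\varphi_n<\tilde\varphi_n$ in any smaller ball. Comparison and passage to the limit prove (b).

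By Lemma 4.3, $\mathcal D_\rho u=0$ in $\Omega$. Testing the equations for $u$ and $U_\rho$ with $(\pm(u-U_\rho)-t)_+$, for $t>0$, shows that $u=U_\rho$. ∎

## 5 Inconsistency results

### 5.1 The cubic drift

In this section $f$ is a real trigonometric polynomial on $\mathbb R^d$ with mean zero, not necessarily periodic. We write $\langle\cdot\rangle$ for the mean.

**Lemma 5.1.** *There are trigonometric polynomials $v_j(\cdot\,;e)$ with fixed frequencies, and an odd function $H_f(e)$, all smooth in the unit vector $e$, such that $u=e\cdot y+\sum_{j=1}^3\delta^jv_j$ satisfies*
$$T_1^{1+\delta f}u-u=\delta^3H_f(e)+O(\delta^4)$$
*uniformly. Moreover, $H_f(e)$ is a cubic form in the Fourier coefficients of $f$, involving only triples of frequencies with sum zero.*

*Proof.* The extremal points in $Mu$ depend smoothly on $\delta$. The coefficient of $\delta^j$ in $Tu-u$ is therefore $G_j-av_j$, where $a$ is the multiplier of Section 3.2. Here $G_j$ is built from $f,v_1,\dots,v_{j-1}$ by products, derivatives, translations and convolutions. Since $a>0$ for $k\ne0$, there is a unique $v_j$ of mean zero that makes this coefficient constant.

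The constant $H_j=\langle G_j\rangle$ is a form of degree $j$ in $f$, involving only frequencies with sum zero. Thus $H_1=0$, and $H_2=\sum_kc(k)\hat f(k)\hat f(-k)$ is unchanged when $f$ is replaced by $f(-\,\cdot)$. On the other hand, this replacement turns $u$ into $-u(-\,\cdot)$, which reverses the sign of each $H_j$. Hence $H_2=0$. We set $H_f=H_3$. It is odd in $e$ because $T(-u)=-Tu$. ∎

We extend $H_f$ to be homogeneous of degree one. Let $F(t)=\cos t+\sin2t$, so that $\langle F'^3\rangle=-3/2$. For a unit vector $\omega$ and $f(y)=F(\lambda\omega\cdot y)$, rotational symmetry gives $H_f(e)=\Phi(e\cdot\omega)$ for $|e|=1$, where $\Phi$ is odd and independent of $\omega$.

**Lemma 5.2.** *For small $\lambda>0$, the function $\Phi$ is not linear.*

*Proof.* We show that $\Phi(c)=O(c^3)$ and that $\Phi\not\equiv0$. We compute modulo $\delta^4$ in the variable $t=\lambda\omega\cdot y$, with $\rho=1+\delta F(t)$. Let $\sigma_4=\int\eta z_1^4$. Convolution with $\eta$ acts as
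$$1+\tfrac{\sigma}{2}\lambda^2\partial_t^2+\tfrac{\sigma_4}{24}\lambda^4\partial_t^4+O(\lambda^6).$$
Put $\pi=\rho\,(\eta*\rho)$. Since $\eta$ is even, $\langle\pi(PU-U)\rangle=0$ whenever $U'$ is periodic.

Write $e=c\,\omega+\sqrt{1-c^2}\,\omega^\perp$. The $v_j$ vanish at $c=0$, so $u=\sqrt{1-c^2}\,\omega^\perp\cdot y+c\lambda^{-1}U_c(t)$, with $U_c-t$ periodic and smooth in $c$. Expanding the maximum and minimum gives $Mu-u=\frac12\lambda c^3(U_0')^2U_0''+O(c^4)$. We average the equation of Lemma 5.1 against $\pi$. With $w=U_0'$, this yields
$$\delta^3\Phi(c)=\tfrac{1-\alpha}{6}\lambda c^3\big\langle\pi\,(w^3)'\big\rangle+O(c^4).\tag{5.1}$$
In particular $\Phi(c)=O(c^3)$, and hence $PU_0=U_0$. In both cases below, the coefficients of the powers of $\delta$ are analytic in $\lambda$ near zero, because $\lambda^{-2}a(\lambda k)$ is analytic and positive for each frequency $k\ne0$.

*Case 1: $\sigma_4\ne3\sigma^2$.* With $A=\rho U_0$, the equation $PU_0=U_0$ reads
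$$\tfrac\sigma2(\rho^2w)'+\tfrac{\sigma_4}{24}\lambda^2\big(\rho A'''-\rho'A''+\rho''A'-\rho'''A\big)'=O(\lambda^4).$$
At leading order $\rho^2w$ is a constant $J=1+O(\delta)$. Then $A''/A=\rho''/\rho$, and the expression in parentheses equals $2J\rho''/\rho$. After adjusting $J$, we find
$$\pi w=J\big(1+c_\eta\lambda^2\rho''/\rho\big)+O(\lambda^4),\qquad c_\eta=\frac{3\sigma^2-\sigma_4}{6\sigma}\ne0.$$
Consequently, up to $O(\lambda^4)$,
$$\langle\pi(w^3)'\rangle=-\langle\pi'w^3\rangle=-6c_\eta\lambda^2J^3\langle\rho^{-6}\rho'\rho''\rangle=-18c_\eta\lambda^2\delta^3\langle F'^3\rangle.$$
By (5.1), $\Phi\not\equiv0$.

*Case 2: $\sigma_4=3\sigma^2$.* Take $c=1$, and write $u=U(t)/\lambda$ and $w=U'$. Then $MU=\frac12(U(t+\lambda)+U(t-\lambda))$. With $\beta=2/(q-1)\in(0,2)$, the equation is
$$\lambda\delta^3\Phi(1)=\frac{\alpha\sigma}{\beta}\lambda^2\rho^{-\beta}(\rho^\beta w)'+\lambda^4R_4+O(\lambda^6),$$
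where
$$R_4=\frac{\alpha\sigma_4}{24}\,\frac{(\rho U)''''-U\rho''''}{\rho}-\frac{\alpha\sigma^2}{4}\,\frac{\rho''(\rho^2w)'}{\rho^3}+\frac{1-\alpha}{24}w'''.$$
Averaging against $\rho^\beta$ removes the term of order $\lambda^2$. Hence $w=J\rho^{-\beta}$ at leading order, with $J=1+O(\delta)$. Writing $r=\rho'/\rho$, the function $\rho^\beta R_4/J$ is then a linear combination of $r''$, $rr'$ and $r^3$. The first two have mean zero. Using $(1-\alpha)\beta=\alpha\sigma(2-\beta)$ to collect the coefficient of $r^3$, we obtain
$$\Phi(1)=\frac{\alpha(2-\beta)}{24}\Big(\sigma_4(\beta^2-2\beta+2)-6\sigma^2-\sigma\beta^2\Big)\lambda^3\langle F'^3\rangle+O(\lambda^5).$$
The factor in large parentheses equals $-\sigma_4\beta(2-\beta)-\sigma\beta^2$, which is negative. Hence $\Phi(1)\ne0$. ∎

The nonlinearity of the drift allows the minimizing player to cross the domain while steering around labeled vertices.

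**Lemma 5.3.** *Let $d\ge3$. There are $f$ and finitely many vectors $\zeta_i$, whose convex hull contains $0$ in its interior, such that $H_f<0$ on every segment $[e_d,\zeta_i]$.*

*Proof.* By Lemma 5.2, the function $e\mapsto\Phi(e\cdot\omega)$ has a nonzero component in the spherical harmonics of some odd degree $l\ge3$. By the Funk–Hecke formula, every harmonic $Y$ of this degree is a constant multiple of $\int\Phi(e\cdot\omega)Y(\omega)\,d\omega$. Thus $Y$ is a uniform limit of finite sums $\sum_jc_j^3\Phi(e\cdot\omega_j)$. We may perturb the $\omega_j$ so that any three are linearly independent. By Lemma 5.1, such a sum is then $H_f$ for $f=\sum_jc_jF(\lambda\omega_j\cdot y)$.

Take
$$Y(\xi)=-\operatorname{Re}(\xi_1+\mathrm i\xi_2)^l-t\operatorname{Re}(\xi_d+\mathrm i\xi_1)^l,$$
and let $\nu_1,\dots,\nu_l$ be the $l$-th roots of unity in the $(\xi_1,\xi_2)$-plane. For small $t>0$, we have $Y<0$ on each segment $[e_d,\nu_j]$. Choose $f$ so that $H_f<0$ there too. We let the $\zeta_i$ be the vectors $\nu_j\pm t'e_k$, with $1\le k\le d$ and $t'>0$ small. Their convex hull contains every $\pm t'e_k$. ∎

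### 5.2 Rough densities

Fix $0<s\le1/3$ and $\chi\in C_c^\infty((0,1)^d)$ with $0\le\chi\le1$. For a sequence $n_1<n_2<\cdots$, with $n_1$ large and $\varepsilon_{n_{j+1}}^s\le\varepsilon_{n_j}^2$, define $\rho_0=1$ and
$$\rho_j(x)=\prod_{i\le j}\Big(1+\varepsilon_{n_i}^s\chi(x)f(x/\varepsilon_{n_i})\Big).\tag{5.2}$$
Let $\rho$ be the limit, normalized to have integral one. The logarithm of the $i$-th factor is $O(\varepsilon_{n_i}^s)$, with gradient $O(\varepsilon_{n_i}^{s-1})$. Summing the lacunary series shows that $\rho\in C^s$. It also shows that $\rho$ and all $\rho_j$ are close to $1$ in $C^{s/2}$ when $n_1$ is large.

We will choose the $n_j$ successively. At stage $j$ we write $n=n_j$, $\varepsilon=\varepsilon_n$ and $\delta=\varepsilon^s$. Whatever the later choices are, $\rho$ is a constant multiple of $\rho_{j-1}(1+\delta\chi f(x/\varepsilon))(1+O(\varepsilon^2))$. For $\varphi\in C^2$ without critical points, set
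$$\tilde\varphi=\varphi+\varepsilon|\nabla\varphi|\sum_{i=1}^3(\delta\chi)^iv_i\Big(\frac x\varepsilon;\frac{\nabla\varphi}{|\nabla\varphi|}\Big).$$

**Lemma 5.4.** *Fix $\rho_{j-1}$. Suppose $|\nabla^2\varphi|\le|\nabla\varphi|/L$ on $B(x,2\varepsilon)$, where $\varepsilon\le L\le1$. Then $\operatorname{Lip}(\tilde\varphi;B(x,2\varepsilon))\le C|\nabla\varphi(x)|$, and at $x$*
$$T\tilde\varphi-\tilde\varphi=\varepsilon(\delta\chi)^3\big(H_f(\nabla\varphi)+O(\delta|\nabla\varphi|)\big)+O\big(\varepsilon^2|\nabla\varphi|/L\big).$$
*If $\varphi$ is a fixed smooth function, the last error equals $\varepsilon^2(\mathcal A_{\rho_{j-1}}\varphi+o(1))$ as $\varepsilon\to0$, locally uniformly in $x$.*

*Proof.* The Lipschitz bound follows by differentiation. Define $\varphi^*$ like $\tilde\varphi$, with $\varphi$ replaced by its tangent plane at $x$ and $\chi$ replaced by $\chi(x)$. For the frozen density $1+\delta\chi(x)f(\cdot/\varepsilon)$, Lemma 5.1 applied to $\varphi^*$ gives the first term. On $B(x,\varepsilon)$ we have $\tilde\varphi-\varphi^*=O(\varepsilon^2|\nabla\varphi|/L)$. The true and frozen densities agree up to a constant and a factor $1+O(\varepsilon)$. This proves the expansion.

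For fixed $\varphi$, the difference $\tilde\varphi-\varphi^*$ at $x+z$ is $\frac12z\cdot\nabla^2\varphi(x)z+o(\varepsilon^2)$. The density factor is $1+z\cdot\nabla\log\rho_{j-1}(x)+o(\varepsilon)$. Both $\tilde\varphi$ and $\varphi^*$ have gradient $\nabla\varphi(x)+o(1)$, so their extremal points are $x\pm\varepsilon\nabla\varphi/|\nabla\varphi|+o(\varepsilon)$. The remaining contribution is therefore the one in (2.1). ∎

At $s=1/3$ the drift is as large as the diffusion, and it changes the limit.

**Theorem 5.5.** *Assume (A2)–(A4), and consider fixed labels that are not all equal. There is a positive density $\rho\in C^{1/3}$ such that, almost surely, $\limsup_n\max_{\mathcal X_n}|u_n-U_\rho|>0$.*

*Proof.* Let $U_1$ be the minimizer for the uniform density. Choose $x_0\notin\{z_i\}$ with $\nabla U_1(x_0)\ne0$. By Lemma 5.2, after a rotation and a change of sign, there is $f$ with $H_f(\nabla U_1)<0$ on a small closed ball $\bar B$ about $x_0$ that contains no $z_i$. Translating coordinates if necessary, take $s=1/3$ and $\chi=1$ near $\bar B$ in (5.2).

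By uniqueness of minimizers and the interior estimates, $\rho\mapsto U_\rho$ is continuous from $C^{1/6}$ to $C^{1,\gamma}(\bar B)$ for small $\gamma$. Let $\varphi_j$ solve $\mathcal D_{\rho_{j-1}}\varphi_j=\tau$ in $B$, with boundary values $U_{\rho_{j-1}}$. If $\tau>0$ is small and $n_1$ is large, Lemma 2.2 gives, uniformly in $j$,
$$H_f(\nabla\varphi_j)+\mathcal A_{\rho_{j-1}}\varphi_j\le-c,\qquad\varphi_j(x_0)\le U_{\rho_{j-1}}(x_0)-c\tau.$$
Each $\varphi_j$ is smooth in $B$. Since $\varepsilon\delta^3=\varepsilon^2$, Lemmas 5.4 and 2.1 let us choose $n_j$ so large that, on $E_{n_j}$, we have $T_n\tilde\varphi_j<\tilde\varphi_j$ in the concentric ball $(1-\frac1j)B$.

Let $e_j=\max|u_{n_j}-U_\rho|$. Near the boundary of that ball, $u_{n_j}-\tilde\varphi_j\le e_j+o(1)$. At the vertex nearest to $x_0$, we have $u_{n_j}-\tilde\varphi_j\ge c\tau-e_j-o(1)$. Comparison gives $\liminf e_j\ge c\tau/2$. ∎

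For $s<1/3$ the drift dominates at distances beyond $\varepsilon^{1-3s}$. Labels spaced farther apart than this can be avoided.

**Theorem 5.6.** *Assume (A2)–(A4), and let $d\ge3$, $0<s<1/3$ and $0<\kappa<d(1-3s)$. Consider random labels with $m_n\to\infty$ and $m_n\le\varepsilon_n^{-\kappa}$. Let $g$ be the indicator of any closed cube $S\subset(0,1)^d$. There is a positive density $\rho\in C^s$, uniformly as close to $1$ as we wish, such that along a subsequence*
$$\frac1n\sum_{x\in\mathcal X_n}u_n(x)\to0\quad\text{in probability}.$$
*In particular, thresholding at $1/2$ misclassifies all but a vanishing fraction of the vertices in $S$.*

*Proof.* Take $f$ and $\zeta_i$ from Lemma 5.3. Rescaling the $\zeta_i$, we may assume
$$-|x|\le\min_i\zeta_i\cdot x\le-3|x|/C_0$$
for some $C_0$. In (5.2), take $\chi=1$ near $S$. Fix a cube $\Omega$ with $\operatorname{supp}\chi\Subset\Omega\Subset(0,1)^d$. Choose $b',b$ and an integer $N\ge4$ such that
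$$\frac\kappa d<b'<b,\qquad\frac{bN}{N-1}<1-3s,\qquad N(1-b)\ge3.$$
We work at stage $j$, on the event $E_n$. Constants may depend on $\rho_{j-1}$ and $j$. We take $n=n_j$ so large that the inequalities below hold and all deterministic $o(1)$ terms are at most $1/j$.

**Step 1: The exterior.** In a fixed neighborhood of $\mathbb T^d\setminus\Omega$, the density is constant and $g=0$. There $T$ coincides with the operator for the uniform density, so Lemma 4.1 applies with $b=0$ and a fixed radius. The labeled vertices become dense as $m\to\infty$. Hence the maximum of $u_n$ outside $\Omega$ tends to zero in probability.

**Step 2: Isolating the labels.** The probability that some ball of radius $\varepsilon^{b'}$ holds more than $k$ labeled vertices is at most $m(Cm\varepsilon^{b'd})^k$. This tends to zero for a large fixed $k$, so we assume there is no such ball.

Start with balls of radius $\varepsilon^b$ about the labeled vertices in $S$. Whenever the $3C_0$-fold dilates of two balls meet, replace the two balls by the $(6C_0+1)$-fold dilate of the larger one, which contains both. The first ball formed from more than $k$ vertices would be formed from at most $2k$. It would then have radius at most $C\varepsilon^b<\varepsilon^{b'}$, which is impossible.

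We end with balls $B(z,L)$, where $\varepsilon^b\le L\le C\varepsilon^b$, that cover $\Gamma\cap S$. Their $3C_0$-fold dilates are disjoint and lie in $\{\chi=1\}$. These dilates have total volume at most $Cm\varepsilon^{bd}=o(1)$, so on $E_n$ they contain $o(n)$ vertices.

**Step 3: Barriers.** Let $\varphi=(1-e^{-Kx_d})/j$, with $K$ so large that $\mathcal A_{\rho_{j-1}}\varphi<0$ on $\bar\Omega$. Since $H_f(e_d)<0$, Lemmas 5.4 and 2.1 give $T_n\tilde\varphi-\tilde\varphi\le-c\varepsilon^2$ in $\Omega$.

On each ball $B(z,3C_0L)$, define
$$\varphi_i=\varphi+t_i^N,\qquad t_i=\big(2+\zeta_i\cdot(x-z)/L\big)_+.$$
The gradient $\nabla\varphi_i$ is a positive multiple of a point of $[e_d,\zeta_i]$. Hence $H_f(\nabla\varphi_i)\le-c|\nabla\varphi_i|$ and $|\nabla\varphi_i|\ge c(1+t_i^{N-1}/L)$. It follows that
$$|\nabla^2\varphi_i|\le C\big(1+t_i^{N-2}/L^2\big)\le CL^{-N/(N-1)}|\nabla\varphi_i|.$$
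By the choice of $N$, we have $\varepsilon^2L^{-N/(N-1)}=o(\varepsilon^{1+3s})$. Lemmas 5.4 and 2.1 therefore give
$$T_n\tilde\varphi_i-\tilde\varphi_i\le-c\varepsilon^{1+3s}|\nabla\varphi_i|\le-c\varepsilon^2.$$
By monotonicity of $T_n$, the bound $-c\varepsilon^2$ also holds for $\min_i\tilde\varphi_i$.

**Step 4: Gluing.** The correction in $\tilde\varphi$ is Lipschitz in $\nabla\varphi$, with constant $C\varepsilon$. Thus
$$\tilde\varphi_i-\tilde\varphi\ge t_i^N-C\varepsilon t_i^{N-1}/L\ge-C(\varepsilon/L)^N\ge-C\varepsilon^3.$$
Where $|x-z|\ge C_0L$, some $t_i$ vanishes, and so $|\min_i\tilde\varphi_i-\tilde\varphi|\le C\varepsilon^3$.

Define $\Psi=\min_i\tilde\varphi_i$ in each ball $B(z,2C_0L)$, and $\Psi=\tilde\varphi$ elsewhere. On the neighbors of any vertex of $\Omega$, this function is within $C\varepsilon^3$ of one of the two barriers of Step 3. Hence $T_n\Psi<\Psi$ in $\Omega$.

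We have $\Psi\ge-o(1)$ everywhere. On the balls $B(z,L)$, all $t_i\ge1$, so $\Psi\ge1-o(1)$. Thus $\Psi\ge g-o(1)$ on $\Gamma\cap\Omega$. Comparison and Step 1 give $u_n\le\Psi+o(1)$ in $\Omega$, in probability. Outside the dilated balls, $\Psi\le1/j+o(1)$. These balls contain $o(n)$ vertices and $0\le u_n\le1$, so the theorem follows. ∎

## 6 Conclusions and future work

We have shown that the game-theoretic $p$-Laplacian has the continuum limit of the variational model for all $C^s$ densities exactly when $s>1/3$. For $d\ge3$, we also found the sharp exponent $d(1-3s)_+$ for the number of labels. It interpolates between the labeled neighbor regime of [3] and the few-label regime of [2]. The obstruction needs both parts of the game. The random walk alone has no such drift because it is reversible, and the operator $M$ alone does not involve the density.

We close with some questions that our results leave open.

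1. **Two dimensions.** Theorems 4.2, 4.4 and 5.5 hold for $d=2$, but Lemma 5.3 uses a third direction. We do not know the sharp label exponent in the plane.
2. **The endpoint.** At $s=1/3$, any positive power of $1/\varepsilon$ labels suffices for consistency. We do not know whether $m_n\to\infty$ is enough.
3. **Typical densities.** Our counterexamples are lacunary and fail along a subsequence. Further cancellation may lower the critical exponent for random densities whose law is invariant under reflection.
4. **Other graphs.** Section 3 uses the smoothness of $\eta$, and (A3) makes the sampling error negligible. Rough kernels, sparser graphs and $k$-nearest neighbor graphs need additional arguments.
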